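# The Pólya Degree Needed to Match the Full-Block Circle Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biertümpfel, Hu, Dullerud and Seiler describe the complete set of multipliers for $m$ sector-bounded channels by $4^m$ copositivity conditions. The established alternative is to approximate this set by Pólya relaxations, which are linear matrix inequalities. We determine how much the complete set can gain over them. For $m\ge2$ and symmetric sectors, the Pólya degree needed to recover a fraction $r$ of the full-block stability margin for every plant is
$$\Big(\frac{1+r}{1-r}\Big)^{2m-1},$$
up to a factor $m^{O(\log m)}$ that does not depend on $r$. Thus any fixed fraction requires a degree exponential in $m$. For fixed $m$, the worst-case relative loss at degree $n$ has exact order $n^{-1/(2m-1)}$. The lower bound comes from one explicit first-order plant with direct feedthrough. The upper bound holds for plants of any order and preserves the storage function and the gain bound.

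## I. Introduction

We study a discrete-time linear plant in feedback with $m$ scalar, sector-bounded nonlinearities. Stability and gain bounds for such a loop follow from a dissipation inequality and a quadratic constraint (QC) on the nonlinearity [2]. The strength of the test depends on the set from which the matrix of the QC, called the multiplier, is drawn.

The full-block circle criterion multipliers form the largest such set [3]–[5]. Biertümpfel, Hu, Dullerud and Seiler [1] characterize it by finitely many copositivity conditions; see [6], [7] for related characterizations. In their three-channel example, the complete set raises the certified sector bound from $1.30$, obtained with the convex relaxation, to $1.34$. They note that finer relaxations can narrow this gap. The standard ones are based on Pólya's theorem and become exact as their degree grows [4], [5], [8], [9]. This leaves a quantitative question: how large can the advantage of the complete set be over the relaxation of a given degree?

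Section IV answers this question for $m\ge2$ and symmetric sectors. In the worst case over plants, degree $n$ recovers the fraction
$$\tanh\frac{\log n+O(\log^2m)}{4m-2}$$
of the full-block margin (Corollary 1). We first construct a plant on which the relaxations do no better (Theorem 1). We then show that they do this well on every plant (Theorem 2). Both common forms of the Pólya relaxation are covered. In particular, at any degree polynomial in $m$, the complete set can certify a sector that is wider by a factor $\Omega(m/\log m)$.

The closest earlier results are the degree bounds for Pólya's theorem [10], [11] and its $O(1/n)$ error for a fixed polynomial [12]. These bounds depend on the ratio of the coefficients to the minimum value, which is unbounded over multipliers. They therefore give no plant-independent guarantee on the margin. The matrix cube theorem [13] gives such a guarantee, but for affine dependence on the gains. Our proofs borrow two ideas. Rump [14] used cycle products, diagonal scalings and the skew-symmetric sign matrix to study real diagonal perturbations. The merging of intervals in Lemma 3 goes back to Goodman and Goodman [15].

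**Notation:** Vectors in $\mathbb R^{2m}$ are written $z=(v,w)$, and $(v_i,w_i)$ is channel $i$ of $z$. For a symmetric matrix $M$, set $M[z]:=z^\top Mz$. The lower right $m\times m$ block of a multiplier $M$ is denoted by $R$. We write $x_+:=\max(x,0)$, and $\log$ is the natural logarithm. Throughout, $m,n\ge2$ are integers, $0<r<1$, and
$$\rho:=\frac{1+r}{1-r}.$$

## II. Problem Formulation

The plant $G$ is
$$\begin{aligned}x^+&=Ax+B_1w+B_2u,\\ v&=C_1x+D_{11}w+D_{12}u,\\ y&=C_2x+D_{21}w+D_{22}u,\end{aligned}\tag{1}$$
where $x^+$ is the next state and $v,w\in\mathbb R^m$. The loop is closed by $w_i=\phi_i(v_i)$, with each $\phi_i$ in the sector $[-\beta,\beta]$. The test of [1] asks for $P\succeq0$, $\gamma>0$ and a valid multiplier $M$ such that
$$P[x^+]-P[x]+|y|^2-\gamma^2|u|^2+M[(v,w)]<0\quad\text{for all }(x,w,u)\ne0.\tag{2}$$
This is a linear matrix inequality (LMI). For a well-posed loop it proves internal stability and an induced $\ell_2$ gain below $\gamma$. As in the example of [1], we allow $D_{11}\neq0$. Our results compare the feasibility of (2) over different multiplier sets.

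**Definition 1 (Margin).** Let $\mathcal M(\beta)$, $\beta>0$, be a family of multiplier sets. The margin $\beta^\star(G,\mathcal M)$ is the supremum of all $\beta$ for which (2) is feasible with $M\in\mathcal M(\beta)$. It is zero if there is no such $\beta$.

**Definition 2 (Guaranteed Fraction).** With $\mathcal M_{\rm fb}$ the complete set recalled below, define
$$r_m(\mathcal M):=\inf_G\frac{\beta^\star(G,\mathcal M)}{\beta^\star(G,\mathcal M_{\rm fb})}.$$
The infimum is over all plants with $m$ channels for which the denominator is positive and finite.

## III. Background

### A. The Complete Set

The input/output pairs of the nonlinearities form the set
$$\mathcal S_\beta:=\{(v,w):|w_i|\le\beta|v_i|\text{ for all }i\}.$$
The complete set $\mathcal M_{\rm fb}(\beta)$ consists of all $M$ with $M[z]\ge0$ on $\mathcal S_\beta$. Setting $x=0$ and $u=0$ in (2) shows that
$$M\text{ is negative definite on }\mathcal N:=\{(D_{11}w,w):w\in\mathbb R^m\}.\tag{3}$$
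If $D_{11}=0$, this says $R\prec0$, so $M$ already belongs to the convex relaxation. A gap between the two sets therefore requires direct feedthrough.

### B. Pólya Multipliers

Call a diagonal matrix with entries $\pm\beta$ a vertex. The first relaxation writes $\Gamma$ as a convex combination of the $2^m$ vertices. It homogenizes $M[(v,\Gamma v)]$ to degree $n$ in the weights and requires nonnegative coefficients. This is often called the relaxation of order $n-2$. Explicitly, $M\in\mathcal P_n(\beta)$ if
$$\sum_{a\ne b}z_a^\top Mz_b\ge0,\qquad z_a:=(v,\Gamma_av),\tag{4}$$
for all $v$ and all vertices $\Gamma_1,\dots,\Gamma_n$, with repetitions allowed.

The second relaxation uses one simplex per channel [9]. Here $M\in\widehat{\mathcal P}_n(\beta)$ if
$$M[(v,\operatorname{diag}(\delta)v)]\ge\frac1{n-1}\sum_{i=1}^mR_{ii}(\beta^2-\delta_i^2)v_i^2\tag{5}$$
for all $v$ and all $\delta$ in the grid $\{-\beta,-\beta+2\beta/n,\dots,\beta\}^m$. These are $(n+1)^m$ LMIs.

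**Lemma 1.** $\{M\in\mathcal M_{\rm fb}(\beta):R\preceq0\}\subset\mathcal P_n(\beta)\subset\widehat{\mathcal P}_n(\beta)\subset\mathcal M_{\rm fb}(\beta)$.

*Proof.* Let $\Gamma$ be the mean of $\Gamma_1,\dots,\Gamma_n$. The sum in (4), divided by $n(n-1)$, equals
$$M[(v,\Gamma v)]-\frac1{n(n-1)}\sum_aR[(\Gamma_a-\Gamma)v],\qquad\text{where}\quad\frac1n\sum_a(\Gamma_a-\Gamma)^2=\beta^2I-\Gamma^2.\tag{6}$$
This gives the first inclusion. For the second, permute the $n$ vertex values independently in each channel and average (6). The off-diagonal entries of $R$ drop out of the last term, and (5) remains. Finally, the differences of the two sides of (5) are the tensor Bernstein coefficients of degree $n$ of $\delta\mapsto M[(v,\operatorname{diag}(\delta)v)]$ on $[-\beta,\beta]^m$. This gives the third inclusion. ∎

Hence $\widehat{\mathcal P}_n$ contains the diagonal and convex multipliers used in [1]. By (5), it also contains the partially convex multipliers, which are the valid ones with all $R_{ii}\le0$. We prove the lower bound on the degree for the larger set $\widehat{\mathcal P}_n$ and the upper bound for the smaller set $\mathcal P_n$.

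## IV. Main Result

### A. A Plant That Requires High Degree

Let $G_m$ be the first-order plant
$$x^+=\sum_{j=1}^mw_j,\qquad v_i=x+\sum_{j>i}w_j-\sum_{j<i}w_j,\qquad y=0.\tag{7}$$
Introduce the coordinates $p_i:=v_i+w_i$ and $q_i:=v_i-w_i$. Then $|w_i|\le r|v_i|$ is equivalent to
$$(q_i-p_i/\rho)(\rho p_i-q_i)\ge0.\tag{8}$$
The map $(x,w)\mapsto(v,w)$ is a bijection onto the subspace
$$\mathcal L:=\{z:q_i=p_{i+1}\text{ for }1\le i<m\}.$$
Moreover, $p_1=x+x^+$ and $q_m=x-x^+$. For this plant, (2) therefore reads
$$M[z]<P\,p_1q_m\qquad\text{for all }z\in\mathcal L\setminus\{0\}.\tag{9}$$

In these coordinates the loop is a cascade of $m$ positive gains. The product $p_1q_m$ is positive, but it can be exponentially small. The next lemma shows that a Pólya multiplier must keep some slack whenever $R_{mm}>0$.

**Lemma 2.** Let $M\in\widehat{\mathcal P}_n(r)$, and let $z\in\mathcal S_r$ satisfy $|w_i|=r|v_i|$ for $i<m$. Then
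$$M[z]\ge\frac{(R_{mm})_+}{n-1}\Big(\big(1-\tfrac1n\big)r^2v_m^2-w_m^2\Big).$$

*Proof.* If $R_{mm}\le0$, the claim follows from Lemma 1. Otherwise write $w_m=\delta v_m$ with $|\delta|\le r$. Round $\delta$ at random to a neighboring grid value, keeping its mean. The variance $V$ is at most $r^2/n^2$. Taking expectations in (5) gives
$$M[z]+R_{mm}Vv_m^2\ge\frac{R_{mm}}{n-1}(r^2-\delta^2-V)v_m^2.$$
Rearrange and use $nV\le r^2/n$. ∎

**Theorem 1.** The plant $G_m$ has $\beta^\star(G_m,\mathcal M_{\rm fb})=1$. If
$$r^4\rho^{2m-3}\ge16\qquad\text{and}\qquad n-1\le\frac{r^4\rho^{2m-1}}{128},\tag{10}$$
then $\beta^\star(G_m,\widehat{\mathcal P}_n)\le r$.

*Proof.* Let $\beta<1$. On $\mathcal L\cap\mathcal S_\beta$, the numbers $p_i,q_i$ either all vanish or all have the same strict sign. Hence $p_1q_m>0$ there, except at the origin. By compactness,
$$M[z]:=p_1q_m+k\operatorname{dist}(z,\mathcal L)^2-|z|^2/k$$
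is nonnegative on $\mathcal S_\beta$ for large $k$. It satisfies (9) with $P=1$. If $\beta\ge1$, the vector whose only nonzero coordinate is $p_1=1$ lies in $\mathcal L\cap\mathcal S_\beta$, so no valid multiplier satisfies (9). This proves the first claim.

The conditions (10) persist when $r$ increases. It thus suffices to derive a contradiction from (9) with $M\in\widehat{\mathcal P}_n(r)$. Set
$$\tau:=\rho^{1-m},\quad c:=\frac{\rho+\rho^{-1}}2=\frac{1+r^2}{1-r^2},\quad s:=\frac{\rho-\rho^{-1}}2=\frac{2r}{1-r^2},\quad\varepsilon:=\frac{2\tau}s.$$
A vector in $\mathcal L$ is determined by $p_1,\dots,p_m,q_m$. Define $a,b,f\in\mathcal L$ by
$$\begin{aligned}a&:\ p_i=\rho^{1-i},&&q_m=-\tau/\rho,\\ b&:\ p_i=\rho^{i-m-1/2},&&q_m=\rho^{-1/2},\\ f&:\ p_i=0,&&q_m=c+1.\end{aligned}$$
The values of $p_1q_m$ are $-\tau/\rho$, $\tau/\rho$ and $0$. Thus (9) implies
$$M[a]+M[b]+2\varepsilon^2M[f]<0.\tag{11}$$
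Let $e$ be the coordinate vector of $w_m$. It has $(p_m,q_m)=(1,-1)$ and $M[e]=R_{mm}$. The first $m-1$ channels of $a$ and $b$ satisfy $|w_i|=r|v_i|$, and adding multiples of $e$ or $f$ does not change them.

For $a+t(f+e)$, the two factors of (8) in channel $m$ are $st-2\tau/\rho$ and $st+2c\tau$. Since $c\le\rho$, this vector lies in $\mathcal S_r$ for $t=\varepsilon/\rho$ and for $t=-\varepsilon\rho$. Average these two values of $t$ with weights that give mean zero. The second moment is then $\varepsilon^2$, so
$$M[a]+\varepsilon^2M[f+e]\ge0.\tag{12}$$

The vectors $b\pm\varepsilon(f-e)$ have $v_m=\rho^{-1/2}\pm\varepsilon(c+1)/2$. By the first condition in (10), they also have
$$|w_m|=\frac{\varepsilon(c+3)}2\le\frac{2\tau}r\le\frac r{2\sqrt\rho}.$$
Hence $|v_m|\ge1/(2\sqrt\rho)$, and both vectors lie in $\mathcal S_r$. Their mean value of $v_m^2$ is at least $1/\rho$. Averaging Lemma 2 over the two vectors gives
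$$M[b]+\varepsilon^2M[f-e]\ge\frac{r^2(R_{mm})_+}{4\rho(n-1)}\ge2\varepsilon^2R_{mm}.\tag{13}$$
The last step uses the second condition in (10) and $\varepsilon\le4\rho^{-m}/r$, which follows from $s\ge r\rho/2$.

Finally, $M[f+e]+M[f-e]=2M[f]+2R_{mm}$. The sum of (12) and (13) therefore contradicts (11). ∎

### B. Linear Combinations of Two Vectors

The proof above used a small sector violation in one vector and paid for it with slack in another. For the converse we bound all such exchanges by combining the vectors involved, two at a time.

Measure the position of channel $l$ in the unit sector by
$$\theta_l(z):=\operatorname{artanh}|w_l/v_l|=\tfrac12\,|\log(p_l/q_l)|\qquad\text{if }|w_l|<|v_l|.$$
Set $\theta_l(z):=0$ if the channel is zero, and $\theta_l(z):=\infty$ in all other cases. Let $\mu$ be the measure $dt/|t|$ on $\mathbb R\setminus\{0\}$.

**Lemma 3.** Let $I\subset\{1,\dots,m\}$, and let $\theta_l(a),\theta_l(b)$ be finite for $l\in I$. There is a set $U$ with
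$$\mu(U)\le2+2\sum_{l\in I}\big(\theta_l(a)+\theta_l(b)\big)$$
such that every nonzero $t\notin U$ satisfies
$$\sum_{l\in I}\Big(\theta_l(a+tb)-\max\{\theta_l(a),\theta_l(b)\}\Big)_+\le\log(m+1).\tag{14}$$

*Proof.* A channel in which $a$ or $b$ vanishes contributes nothing. In any other channel, the zeros $t_p,t_q$ of $p_l(a+tb)$ and $q_l(a+tb)$ have the same sign. Let $I_l$ be the closed interval between them. Then
$$\mu(I_l)=|\log(t_p/t_q)|\le2\theta_l(a)+2\theta_l(b).$$

If $t$ has the opposite sign, the ratio $p_l/q_l$ at $a+tb$ lies between its values at $a$ and $b$. The channel then contributes nothing. If $t$ has the same sign and $t\notin I_l$, use
$$\frac{p_l}{q_l}(a+tb)=\frac{p_l}{q_l}(a)\,\frac{1-t/t_p}{1-t/t_q}=\frac{p_l}{q_l}(b)\,\frac{1-t_p/t}{1-t_q/t}.$$
Take the first expression when $|t|<|t_p|$ and the second otherwise. The contribution of channel $l$ is at most
$$\frac12\int_{I_l}\psi\big(\log(s/t)\big)\,d\mu(s),\qquad\psi(x):=\frac1{e^{|x|}-1}.$$

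Now work on each half-line in the coordinate $\log|s|$. Whenever two intervals $I',I''$ meet, replace them by one interval $I^*$ with the same total length and the same center of mass. Two coincident points are replaced by one. The interval $I^*$ contains $I'\cup I''$.

This step does not decrease the total integral of a function that is convex on $I^*$. Indeed, $1_{I^*}-1_{I'}-1_{I''}$ annihilates affine functions, is negative on $I'\cap I''$, and is nonnegative elsewhere. The claim follows by subtracting the secant over $I'\cap I''$. If the intersection is a point, the integral is unchanged.

The process ends with at most $m$ disjoint intervals in all. Enlarge each by $1/m$ at both ends, and let $U$ be their union. The bound on $\mu(U)$ follows. For $t\notin U$, the integrand is convex on each final interval in the half-line of $t$. Hence the left side of (14) is at most
$$\int_{1/m}^\infty\frac{dx}{e^x-1}=-\log(1-e^{-1/m})\le\log(m+1).\qquad∎$$

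**Lemma 4.** Let $F,H$ be quadratic forms, and let $f_a,f_b,h_a,h_b>0$ satisfy
$$H(a)\ge h_a,\quad H(b)\ge-h_b,\quad F(a)\ge-f_a,\quad F(b)\ge f_b.$$
Then the set of nonzero $t$ with $H(a+tb)>0$ and $F(a+tb)>0$ has $\mu$-measure at least $\log\dfrac{h_af_b}{h_bf_a}$.

*Proof.* For some $c$, we have $H(a+tb)\ge h_a+ct-h_bt^2$. This is positive on an interval $(-t_1,t_2)$ with $t_1,t_2>0$ and $t_1t_2=h_a/h_b$. In the same way, $F(a+tb)>0$ outside an interval $[-s_1,s_2]$ with $s_1,s_2>0$ and $s_1s_2=f_a/f_b$. The measure in question is at least $\log(t_1/s_1)+\log(t_2/s_2)$. ∎

### C. A Common Diagonal Scaling

In this subsection we fix
$$\beta:=1+\frac{1-r}{2m},\qquad r_0:=r\beta,\qquad\theta:=\operatorname{artanh}r_0,\qquad\rho_0:=e^{2\theta}=\frac{1+r_0}{1-r_0}.$$
We have $1-r_0\ge(1-r)(1-\frac1{2m})>0$ and $1+r_0\le(1+r)(1+\frac1{2m})$. It follows that
$$\rho_0^{2m-1}\le e^2\rho^{2m-1}.\tag{15}$$
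Also, $\beta^2-1\ge(1-r)/m\ge e^{-2\theta}/m$.

Assume that $M$ is positive on $\mathcal S_\beta\setminus\{0\}$ and negative definite on an $m$-dimensional subspace $\mathcal N$. Define the quadratic forms
$$J_0(z):=-M[z],\qquad J_l(z):=v_l^2-w_l^2\quad(1\le l\le m).$$

**Definition 3 (Link).** Let $i,k\in\{0,\dots,m\}$ be distinct. A vector $z$ is a *link from $i$ to $k$* if:

1. its *excess* $E(z):=\sum_{1\le l\le m,\ l\ne i}(\theta_l(z)-\theta)_+$ is finite;
2. $J_k(z)>0$;
3. $z\in\mathcal N$ in the case $i,k\ge1$.

Every link has $J_i(z)<0$. If $i=0$, this holds because $z\in\mathcal S_\beta\setminus\{0\}$. If $i\ge1$, then $M[z]<0$ by condition 2 or 3. Hence $z\notin\mathcal S_\beta$, and so
$$|w_i|>\beta|v_i|.\tag{16}$$
The *gain* of the link is $g(z):=J_k(z)/|J_i(z)|$. It is the slack in constraint $k$ per unit of violation of constraint $i$.

**Lemma 5.** Let $a$ be a link from $i$ to $j$ and $b$ a link from $j$ to $k$, with $j\ge1$. Set
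$$W:=4(m-1)\theta+2E(a)+2E(b)+4.$$

(i) If $k=i$, then $g(a)g(b)\le e^W$.

(ii) If $k\ne i$ and $k\ge1$, there is a link $z$ from $i$ to $k$ with
$$g(z)\ge g(a)g(b)e^{-W},\qquad E(z)\le E(a)+E(b)+2\log(2m).$$

*Proof.* Apply Lemma 3 with $I=\{1,\dots,m\}\setminus\{i,j\}$. Since $|I|\le m-1$, we have $\mu(U)\le W-2$.

To control channel $j$, set
$$\xi:=\max\{\theta_j(a),\theta\},\qquad\eta:=e^{-2\xi}/m,\qquad H:=J_j-\eta v_j^2.$$
At $a$ we have $J_j=v_j^2/\cosh^2\theta_j\ge2\eta v_j^2$. At $b$, (16) gives $|J_j|\ge(\beta^2-1)v_j^2\ge\eta v_j^2$. Thus
$$H(a)\ge J_j(a)/2,\qquad H(b)\ge-2|J_j(b)|.$$
If $H(z)>0$, then $\cosh^2\theta_j(z)<1/\eta$, and hence
$$\theta_j(z)\le\xi+\tfrac12\log(4m).\tag{17}$$

(i) Suppose $g(a)g(b)>e^W$, and apply Lemma 4 with $F=J_i$. The resulting set has measure greater than $W-\log4>\mu(U)$. Choose $t$ in this set and outside $U$. Then $z=a+tb$ is nonzero and lies in $\mathcal S_1$, so $M[z]>0$. If $i=0$, this contradicts $J_0(z)>0$. If $i\ge1$, it contradicts $z\in\mathcal N$.

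(ii) Set $g:=g(a)g(b)e^{-W}$ and $F:=J_k+gJ_i$. We have $J_k(a)\ge0$ because $E(a)$ is finite. We also have $J_i(b)\ge0$. For $i\ge1$ this holds because $E(b)$ is finite, and for $i=0$ because $b\in\mathcal N$. Hence
$$F(a)\ge-g|J_i(a)|,\qquad F(b)\ge J_k(b).$$
Lemma 4 gives a set of measure at least $W-\log4>\mu(U)$. Choose $t$ in this set and outside $U$, and let $z=a+tb$. By (14) and (17),
$$E(z)\le E(a)+E(b)+\log(m+1)+\tfrac12\log(4m),$$
which implies the stated bound on the excess.

The vector $z$ is nonzero, and it lies in $\mathcal N$ if $i\ge1$. The argument following Definition 3 then gives $J_i(z)<0$. Finally, $F(z)>0$ gives $J_k(z)>g|J_i(z)|>0$. ∎

**Lemma 6.** Let $T:=e^4(2m)^{4\lceil\log_2m\rceil}\rho_0^{2m-2}$. There are positive numbers $\lambda_0=1,\lambda_1,\dots,\lambda_m$ such that every link $z$ from $i$ to $k$ with zero excess satisfies
$$\lambda_kg(z)\le\begin{cases}1,&i=0,\\ T\lambda_i,&i\ge1.\end{cases}$$

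*Proof.* Consider links of zero excess along a simple cycle
$$i_0\to i_1\to\dots\to i_h\to i_0,\qquad1\le h\le m.$$
Label the cycle so that $i_1,\dots,i_h\ge1$. Combine the first $h$ links by Lemma 5(ii), following a balanced binary tree. Then apply Lemma 5(i) to the result and the last link. This uses Lemma 5 exactly $h$ times.

A link built from $s$ original links has excess at most $2(s-1)\log(2m)$. The tree has depth at most $\lceil\log_2m\rceil$. The excesses of all links used therefore sum to at most $2h\lceil\log_2m\rceil\log(2m)$. Adding the $h$ values of $W$ shows that the product of the original gains is at most $T^h$.

Let $g_{ik}$ be the supremum of the gains of zero-excess links from $i$ to $k$, or zero if there are none. This number is finite. Indeed, such links of unit length lie in a compact set on which $J_i<0$. For $i=0$, take the unit vectors of $\mathcal S_{r_0}$. For $i\ge1$, take the unit vectors with $M[z]\le0$ and $|w_l|\le r_0|v_l|$ for all $l\ne i$.

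Give the edge $i\to k$ the weight $g_{ik}/T$ if $i\ge1$, and $g_{0k}$ if $i=0$. A simple cycle with $h+1$ edges has at least $h$ edges of the first type, so its weight product is at most one. Let $\lambda_i$ be the largest weight product of a walk starting at $i$, where the empty walk counts as one. Then $1\le\lambda_i<\infty$, and $\lambda_i$ is at least $\lambda_k$ times the weight of $i\to k$. Divide all these numbers by $\lambda_0$. ∎

This scaling yields a QC that tolerates an additive error in every channel.

**Lemma 7.** Let $K:=T\rho_0$. There is a diagonal $\Lambda\succ0$ such that
$$M[(v,\Gamma v+d)]+14m^2K\,\Lambda[d]\ \ge\ v^\top\Lambda(I-\Gamma^2)v\tag{18}$$
for all $v,d\in\mathbb R^m$ and all $\Gamma=\operatorname{diag}(\delta)$ with $\delta\in[-r_0,r_0]^m$.

*Proof.* Fix $\Gamma$ and let $\mathcal Z:=\{(v,\Gamma v):v\in\mathbb R^m\}$. Since $\mathcal Z\cap\mathcal N=\{0\}$, the map $(v,w)\mapsto w-\Gamma v$ is a bijection from $\mathcal N$ to $\mathbb R^m$. Let $z^j\in\mathcal N$ be the preimage of the $j$-th unit vector. Then
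$$z:=(v,\Gamma v+d)=z^0+\sum_{j=1}^md_jz^j\qquad\text{with }z^0\in\mathcal Z.$$
Put $\alpha:=M[z^0]^{1/2}$ and $\sigma:=\sum_j|d_j|(K\lambda_j)^{1/2}$.

Every vector in $z^j+\mathcal Z$ satisfies
$$-J_j=(\delta_jv_j+1)^2-v_j^2\le\frac1{1-\delta_j^2}\le\rho_0.$$
If $M$ is negative at such a vector, the vector is a zero-excess link from $j$ to $0$. Lemma 6 thus gives $-M[z^j+tz^0]\le K\lambda_j$ for all real $t$. Since $M[z^j]<0$, it follows that
$$-M[z^j]\le K\lambda_j,\qquad|(z^0)^\top Mz^j|\le\alpha(K\lambda_j)^{1/2}.$$
The square root of $-M[\cdot]$ is a norm on $\mathcal N$. Hence
$$M[z]\ge\alpha^2-2\alpha\sigma-\sigma^2\ge\tfrac12\alpha^2-3\sigma^2.\tag{19}$$

Next, for $1\le j,k\le m$,
$$\lambda_k(1-\delta_k^2)v_k(z^0)^2\le\alpha^2,\qquad\lambda_k(1-\delta_k^2)v_k(z^j)^2\le K\lambda_j.$$
The first inequality is Lemma 6 for links from $0$ to $k$. For $k\ne j$, the second is Lemma 6 for links from $j$ to $k$. For $k=j$, note that $z^j\notin\mathcal S_1$. This forces $|v_j|<|\delta_jv_j+1|$ at $z^j$, so $(1-\delta_j^2)v_j^2\le\rho_0\le K$.

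By the triangle inequality, $\lambda_k(1-\delta_k^2)v_k(z)^2\le(\alpha+\sigma)^2$. Set $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_m)/(4m)$, which does not depend on $\Gamma$. Summing over $k$ and using (19),
$$v^\top\Lambda(I-\Gamma^2)v\le\tfrac12(\alpha^2+\sigma^2)\le M[z]+\tfrac72\sigma^2.$$
The Cauchy–Schwarz inequality gives $\sigma^2\le4m^2K\Lambda[d]$, which proves (18). ∎

### D. A Degree That Suffices for Every Plant

**Theorem 2.** Let $C_m:=(2m)^{12+4\log_2m}$, and assume
$$n\ge C_m\,\rho^{2m-1}.$$
Let $G$ be any plant with $m$ channels, and suppose (2) holds with $P\succeq0$, $\gamma>0$ and $M\in\mathcal M_{\rm fb}(\beta)$ for some $\beta>0$. Then (2) holds with the same $P$ and $\gamma$ and some $M'\in\mathcal P_n(r\beta)$.

*Proof.* Since (2) is strict, we may add a small positive multiple of the identity to $M$. Then $M$ is positive on $\mathcal S_\beta\setminus\{0\}$ and satisfies (3). It suffices to find $M'\preceq M$ in $\mathcal P_n(r\beta)$. After rescaling $w$, we may assume that $\beta$ has the value fixed in Section IV-C.

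Take $\Lambda$ from Lemma 7 and define the Moreau envelope
$$M'[(v,w)]:=\min_d\Big\{M[(v,w+d)]+16m^2K\,\Lambda[d]\Big\}.$$
By (18) with $v=0$, the objective is strictly convex in $d$. Thus $M'$ is a well-defined quadratic form. It has three properties:

- Taking $d=0$ gives $M'\preceq M$.
- Taking $v=0$ and $d=-w$ gives $R'\preceq16m^2K\Lambda$ for its lower right block.
- By (18), $M'[(v,\Gamma v)]\ge v^\top\Lambda(I-\Gamma^2)v$ for all diagonal $\Gamma$ with entries in $[-r_0,r_0]$.

For $M'$ and the sector radius $r_0$, the expression (6) is therefore at least
$$v^\top\Lambda(I-\Gamma^2)v-\frac{16m^2K}{n-1}\,v^\top\Lambda(r_0^2I-\Gamma^2)v.$$
This is nonnegative when $n\ge1+16m^2K$. By (15),
$$1+16m^2K\le1+16e^6m^2(2m)^{4\lceil\log_2m\rceil}\rho^{2m-1}\le C_m\rho^{2m-1}.$$
Hence $M'\in\mathcal P_n(r_0)$, as required. ∎

The two theorems have the same exponent, which gives the following two-sided bound.

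**Corollary 1.** For all $m,n\ge2$, and for both $\mathcal M=\mathcal P_n$ and $\mathcal M=\widehat{\mathcal P}_n$,
$$\tanh\frac{\log(n/C_m)}{4m-2}\ \le\ r_m(\mathcal M)\ \le\ \beta^\star(G_m,\mathcal M)\ \le\ \tanh\frac{\log(2^{14}m^4n)}{4m-2}.\tag{20}$$

*Proof.* Note that $\log\rho^{2m-1}=(4m-2)\operatorname{artanh}r$. The first inequality is trivial if $n\le C_m$, and otherwise follows from Theorem 2 and Lemma 1. The second holds because $G_m$ has full-block margin one.

For the third, let $r$ be the right side of (20), so that $\rho^{2m-1}=2^{14}m^4n$. If $r<1/m$, we would have $\rho^{2m-1}\le\big(\frac{m+1}{m-1}\big)^{2m}\le81$. Thus $r\ge1/m$ and $r^4\rho^{2m-1}\ge2^{14}n$. This implies the second condition in (10), and also the first if $\rho\le32$. If $\rho>32$, the first holds because $r^4>1/2$ and $2m-3\ge1$. Now apply Theorem 1 and Lemma 1. ∎

### E. Computational Consequences

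Corollary 1 has three immediate consequences.

1. *Fixed number of channels.* As $n\to\infty$, the worst-case loss $1-r_m$ has exact order $n^{-1/(2m-1)}$. This rate occurs on the single plant $G_m$.
2. *Fixed fraction of the margin.* The least degree that guarantees the fraction $r$ is $\rho^{2m-1}e^{O(\log^2m)}$. For fixed $r$, the conditions (5) then consist of $2^{\Theta(m^2)}$ LMIs. The exact description in [1] has $4^m$ copositivity conditions.
3. *Polynomial degree.* If $n\le m^{O(1)}$, then $r_m=O(m^{-1}\log m)$.

The estimates in (20) are asymptotically equal when $\log n/\log^2m\to\infty$. For $n\le C_m$, only the upper estimate is informative.

## V. Numerical Example

We evaluate (10) for the plant $G_m$, whose full-block margin is one. Each row is a consequence of Theorem 1 and involves no numerical optimization.

| Channels $m$ | Pólya degrees | Certified margin is at most |
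|---|---|---|
| 3 | $n\le12{,}692$ | 0.9 |
| 4 | $n\le15{,}306$ | 0.8 |
| 10 | $n\le567{,}511$ | 0.5 |
| 50 | $n\le3\cdot10^{12}$ | 0.2 |

The first row has the same number of channels as the example in [1]. There, the convex relaxation loses about 3% of the margin. For $G_3$, every Pólya relaxation up to degree $12{,}692$ loses at least 10%, although (5) contains more than $10^{12}$ LMIs at that degree.

## VI. Conclusion

For $m\ge2$ channels and symmetric sectors, we determined the worst-case advantage of the complete multiplier set over its Pólya relaxations. Recovering a fraction $r$ of the margin for every plant takes degree $((1+r)/(1-r))^{2m-1}$, up to a factor that is quasi-polynomial in $m$. A first-order plant with direct feedthrough attains this exponent, and no plant exceeds it. We leave open whether the factor $C_m$ can be replaced by a polynomial.
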